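\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\Bc}{\overline B}

\begin{document}
\title[A convexity criterion for exterior sphere estimates]
{A convexity criterion for exterior sphere estimates in time optimal
control of differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Lipschitz differential inclusion with compact convex values and
Hamiltonian $H$. The hypograph of a continuous minimum time function is known
to satisfy an exterior sphere condition if $H$ is semiconvex in $x$,
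$\nabla_pH$ is Lipschitz in $x$, and either the target or the velocity sets
have the inner ball property. We replace the assumptions on $H$ by the
convexity of the maps $p\mapsto H(c-\rho(t)p/|p|,p)-\rho'(t)|p|$. Here $\rho$
is a $C^1$ function, positive for $t>0$, and the target has inner balls of
radius $\rho(0)\ge0$. Under this weaker hypothesis we prove an explicit
exterior sphere estimate, with no continuity assumption. The hypothesis is
necessary and sufficient for attainable sets to propagate inner balls with
radii $\rho(\cdot)$. For nonincreasing $\rho$, the same condition on
$\max\{H,0\}$ is necessary and sufficient for our estimate to hold for all
time shifts of $\rho$ and all corresponding targets. Two planar examples show
that both classical assumptions on $H$ may fail while ours holds, and that
semiconvexity alone does not imply the exterior sphere condition.
\end{abstract}
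\maketitle

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^n$ be a Lipschitz multifunction with nonempty
compact convex values, and let $\Sc\subset\R^n$ be a nonempty closed set,
called the target. We study the differential inclusion
\begin{equation}\label{System}
\dot x(t)\in F(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0,
\end{equation}
and its \emph{minimum time function}
\[
T(x_0)=\inf\{t\ge0\mid x(t)\in\Sc\text{ for some solution }x(\cdot)
\text{ of \eqref{System}}\}\in[0,\infty].
\]
The Hamiltonian of the problem is
\[
H(x,p)=\max_{v\in F(x)}\langle v,p\rangle,\qquad (x,p)\in\R^n\times\R^n.
\]

The second order regularity of $T(\cdot)$ has been developed along two lines.
In the first, $F(x)=f(x,U)$ with $f$ of class $C^{1,1}$ in $x$. Cannarsa and
Sinestrari \cite{CS} proved that $T(\cdot)$ is then locally semiconcave if
$\Sc$ has the inner ball property and Petrov's controllability condition
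holds. Cannarsa and Frankowska \cite{CF} showed how the inner ball property
can be required of the velocity sets instead of the target. When $T(\cdot)$ is
only continuous, semiconcavity gives way to an exterior sphere condition for
the hypograph. This was proved by Colombo and Nguyen \cite{CK} and Nguyen
\cite{K}, and has been extended to exit time problems in \cite{CMaN}.

The second line, opened by Cannarsa and Wolenski \cite{CW}, uses no
parameterization. Its assumptions are the following.
\begin{itemize}
\item[(H1)] For some $c_0\ge0$ and all $p$, the map
$x\mapsto H(x,p)+c_0|p||x|^2$ is convex.
\item[(H2)] For some $K_1\ge0$ and all $p\ne0$, the gradient
$\nabla_pH(\cdot,p)$ exists and is Lipschitz with constant $K_1$.
\end{itemize}
Under (H1) and (H2), Cannarsa and Nguyen \cite[Theorems 4.1 and 4.9]{CN}
obtained the exterior sphere condition on open sets where $T(\cdot)$ is
positive, finite and continuous, provided that either $\Sc$ or the sets $F(x)$
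have the inner ball property. This is the result closest to ours. The later
papers \cite{CMN,CSc,LN} also work under (H1) and (H2). Neither of the two
theories contains the other. For instance, (H2) forces $F(x)$ to be strictly
convex, so it excludes polygonal velocity sets.

The aim of this paper is to identify the property of $H$ on which both
theories rest. Let $\rho$ be a $C^1$ function on $[0,\infty)$ which is
positive for $t>0$. Our hypothesis is that
\begin{equation}\label{intro-B}
p\longmapsto H\Big(c-\rho(t)\frac p{|p|},\,p\Big)-\rho'(t)|p|
\quad\text{is convex for all }c\in\R^n,\ t\ge0.
\end{equation}
Suppose that $\Sc$ has the inner ball property of radius $\rho(0)$, which is
no restriction when $\rho(0)=0$. We show in Theorem~\ref{Main} that, whenever
$0<T(x)<\infty$, there is a unit vector $p$ such that
\begin{equation}\label{intro-E}
\langle p,z-x\rangle+H(x,p)(\beta-T(x))\le
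\frac{\big(|z-x|+L|\beta-T(x)|\big)^2}{2\rho(T(x))}
\end{equation}
for all $z\notin\Sc$ and $\beta\le T(z)$. The constant $L$ is explicit, and
$T(\cdot)$ need not be continuous. This one statement contains both theorems
of \cite{CN} quoted above, as well as the exterior sphere condition for
$C^{1,1}$ parameterizations and targets with inner balls. It also applies to
dynamics for which (H1) and (H2) both fail (Example~1).

Condition \eqref{intro-B} is optimal in the following sense. It holds if and
only if the reversed inclusion carries sets with inner balls of radius
$\rho(s)$, in time $t$, to sets with inner balls of radius $\rho(s+t)$, for
all $s$ and $t$ (Theorem~\ref{ATT}). Moreover, for nonincreasing $\rho$,
estimate \eqref{intro-E} holds for all time shifts of $\rho$ and all
corresponding targets if and only if $\max\{H,0\}$ satisfies \eqref{intro-B}
(Theorem~\ref{Converse}). These equivalences concern prescribed radii; we do
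not claim that \eqref{intro-B} is necessary for an exterior sphere condition
with unspecified radius. Example~2 shows, however, that even this qualitative
property is lost if (H2) is simply deleted from \cite[Theorem~4.1]{CN}.

The proofs do not use the maximum principle. The functions in \eqref{intro-B}
are the support functions of a new multifunction, whose trajectories are the
centers of balls that fill the attainable sets exactly. We compare these
trajectories with those of $F$ by the extremal aiming device of Krasovskii and
Subbotin \cite{KS}. The idea of following inner balls along the dynamics is
already present in \cite{CF,CN}; see \cite{BL} for an approach through partial
differential equations. A condition similar in spirit to \eqref{intro-B}, in
which $x$ and $p$ are perturbed proportionally, appears in
\cite[Section~II.4]{BCD} as a sufficient condition for the semiconcavity of
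viscosity solutions.

Section~\ref{notation} collects notation and known facts. In
Section~\ref{hyp} we state our hypotheses and compare them with the classical
ones. Section~\ref{main} contains the exterior sphere estimate and the
examples (Part~I), followed by the converse results (Part~II).

\section{Notation and preliminary results}\label{notation}

We write $B(c,r)$ and $\Bc(c,r)$ for open and closed balls, with
$\Bc(c,0)=\{c\}$, and we set $a^+=\max\{a,0\}$. A vector $v$ is a
\emph{proximal normal} to a set $Q$ at $x\in Q$ if, for some $\sigma\ge0$,
\[
\langle v,y-x\rangle\le\sigma|y-x|^2\qquad\forall y\in Q.
\]
It is \emph{realized by a ball of radius} $r>0$ if one can take
$\sigma=|v|/(2r)$.

\begin{Definition}\label{inner}
A closed set $Q\subset\R^n$ has the inner ball property of radius $r\ge0$ if
every point of $\partial Q$ belongs to a closed ball of radius $r$ contained
in $Q$.
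\end{Definition}

Every closed set has this property with $r=0$. For $r>0$, this is the form in
which the property is used in \cite{CN}.

Let $\Omega\subset\R^n$ be open, let $f:\Omega\to\R$, and let
$\theta:\Omega\to(0,\infty)$ be continuous. The set
$\mathrm{hypo}(f)=\{(x,\beta)\in\Omega\times\R\mid\beta\le f(x)\}$ satisfies
the \emph{$\theta(\cdot)$-exterior sphere condition} if at each point
$(x,f(x))$ it has a nonzero proximal normal realized by a ball of radius
$\theta(x)$. We call $f$ \emph{locally semiconcave} if each point has a
neighborhood on which $f-C|\cdot|^2$ is concave for some $C$. The first part
of the next result is from \cite{K} (see also \cite[Proposition~2.3]{CN}), and
the second follows from \cite[Theorem~21]{NST}.

\begin{Proposition}\label{known}
Let $f:\Omega\to\R$ be continuous, and let $\mathrm{hypo}(f)$ satisfy a
$\theta(\cdot)$-exterior sphere condition.
\begin{enumerate}
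\item The function $f$ is locally semiconcave on an open subset of $\Omega$ of
full measure. In particular, it has a second order Taylor expansion at almost
every point.
\item If $f$ is locally Lipschitz, then it is locally semiconcave in $\Omega$.
\end{enumerate}
\end{Proposition}

We shall use the following facts on support functions (see \cite{Sch}). A
positively homogeneous function $\varphi:\R^n\to\R$ is convex if and only if,
for every unit vector $q$, there is $w\in\R^n$ such that
\begin{equation}\label{support}
\varphi(q)=\langle w,q\rangle\quad\text{and}\quad
\varphi(p)\ge\langle w,p\rangle\ \text{ for all unit vectors }p.
\end{equation}
In this case $\varphi$ is the support function of a unique nonempty compact
convex set. The Hausdorff distance between two such sets is the uniform
distance between their support functions on the unit sphere.

The last lemma of this section is the form of extremal aiming that we need.

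\begin{Lemma}\label{aim}
Let $\Psi:[a,b]\times\R^n\rightrightarrows\R^n$ be continuous for the
Hausdorff distance, with nonempty compact convex values and at most linear
growth. Let $q:[a,b]\times\R^n\to\R^n$ be continuous. Then, for any
$s_0\in[a,b]$ and $z_0\in\R^n$, there is a Lipschitz arc $z(\cdot)$ on $[a,b]$
with $z(s_0)=z_0$ such that, for a.e.\ $s$, the vector $-\dot z(s)$ belongs to
$\Psi(s,z(s))$ and maximizes $\langle\cdot,q(s,z(s))\rangle$ on this set.
\end{Lemma}

\begin{proof}
The set of maximizers of $\langle\cdot,q(s,z)\rangle$ on $\Psi(s,z)$ is
nonempty, compact and convex. As a multifunction of $(s,z)$ it has closed
graph and at most linear growth, so it is upper semicontinuous. It remains to
apply the classical existence theorem \cite[Chapter~2, Section~1]{AC} forward
and backward from $s_0$.
\end{proof}

\section{Hypotheses and some consequences}\label{hyp}

\noindent{\bf Hypotheses (F):}
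\begin{enumerate}
\item[(F1)] The values of $F$ are nonempty compact convex sets.
\item[(F2)] $F$ is Lipschitz with constant $K$ for the Hausdorff distance,
that is, $|H(x,p)-H(y,p)|\le K|p||x-y|$ for all $x,y,p\in\R^n$.
\end{enumerate}
We fix $K_2$ such that $|v|\le K_2(1+|x|)$ for all $x$ and all $v\in F(x)$. It
is convenient to work with the reversed inclusion
\begin{equation}\label{Reversed}
\dot y(s)\in-F(y(s))\quad\text{a.e.},
\end{equation}
and with its attainable sets at time exactly $t$,
\[
\A(\Sc,t)=\{y(t)\mid y(\cdot)\text{ solves \eqref{Reversed}},\ y(0)\in\Sc\}.
\]
Thus $T(x)=\inf\{t\mid x\in\A(\Sc,t)\}$. We recall two standard consequences
of (F), see \cite[Chapter~2]{AC}. By compactness of trajectories, $\A(\Sc,t)$
is closed and the infimum is attained whenever it is finite. By Filippov's
theorem, if $y(\cdot)$ solves \eqref{Reversed} and $y(0)$ is interior to
$\Sc$, then $y(t)$ is interior to $\A(\Sc,t)$.

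For $r\ge0$ and $c\in\R^n$, set
\[
H_r(c,p)=H\Big(c-r\frac p{|p|},\,p\Big)\quad(p\ne0),\qquad H_r(c,0)=0.
\]
In other words, $H(\cdot,p)$ is evaluated at the point of $\partial\Bc(c,r)$
where $p$ is an inner normal.

\begin{Definition}\label{adm}
A radius function is a $C^1$ function $\rho:[0,\infty)\to[0,\infty)$ with
$\rho(s)>0$ for $s>0$. It is admissible for $F$ if
\[
p\longmapsto H_{\rho(s)}(c,p)-\rho'(s)|p|
\]
is convex on $\R^n$ for all $s\ge0$ and $c\in\R^n$. We say that $F$ has rate
$g:[0,\infty)\to\R$ if $H_r(c,\cdot)-g(r)|\cdot|$ is convex for all $r\ge0$
and $c\in\R^n$.
\end{Definition}

If $F$ has rate $g$, then every radius function with $\rho'\le g(\rho)$ is
admissible. If $\rho$ is admissible, so is each time shift $\rho(s+\cdot)$.

To compare admissibility with the classical assumptions, we introduce a
version of (H2) that requires no differentiability.
\begin{itemize}
\item[(H2$'$)] For some $K_1\ge0$ and all $x,y,p,q\in\R^n$,
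\[
|H(x,p)-H(y,p)-H(x,q)+H(y,q)|\le K_1|x-y||p-q|.
\]
\end{itemize}
Under (H2), the continuous function $H(x,\cdot)-H(y,\cdot)$ has gradient
bounded by $K_1|x-y|$ away from the origin. Hence (H2) implies (H2$'$).

\begin{Proposition}\label{classical}
Assume {\rm(F)}, {\rm(H1)} and {\rm(H2$'$)}. Let $R\ge0$ be such that every
$F(x)$ has the inner ball property of radius $R$. Then $F$ has rate
\[
g(r)=R-(K+2K_1)r-2c_0r^2.
\]
\end{Proposition}

\begin{proof}
Fix $c$, $r$ and a unit vector $q$, and set $y=c-rq$. Let $v$ maximize
$\langle\cdot,q\rangle$ on $F(y)$. Then $v\in\partial F(y)$, and a ball of
radius $R$ in $F(y)$ that contains $v$ must have center $v-Rq$. By (H1) and
(F2), there is $\zeta$ with $|\zeta|\le K$ such that
\[
H(x,q)-H(y,q)\ge\langle\zeta,x-y\rangle-c_0|x-y|^2\qquad\forall x\in\R^n.
\]
Set $\zeta^\perp=\zeta-\langle\zeta,q\rangle q$. For a unit vector $p$, let
$x=c-rp$ and $e=1-\langle p,q\rangle=\frac12|p-q|^2$. Since $x-y=-r(p-q)$ and
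$\langle\zeta,p-q\rangle=\langle\zeta^\perp,p\rangle-e\langle\zeta,q\rangle$,
we have
\begin{align*}
H(x,p)&\ge H(y,p)+H(x,q)-H(y,q)-2K_1re,\\
H(y,p)&\ge\langle v-Rq,p\rangle+R=\langle v,p\rangle+Re,\\
H(x,q)-H(y,q)&\ge-r\langle\zeta^\perp,p\rangle-Kre-2c_0r^2e.
\end{align*}
Together these inequalities give
\[
H_r(c,p)-g(r)\ge\langle v-r\zeta^\perp-g(r)q,\,p\rangle,
\]
with equality for $p=q$. This is \eqref{support}.
\end{proof}

Unlike (H2), the property of having a given rate is preserved by convex hulls.

\begin{Proposition}\label{stable}\
\begin{enumerate}
\item If $F_1$ and $F_2$ satisfy {\rm(F)} and have rates $g_1$ and $g_2$, then
$F_1+F_2$ satisfies {\rm(F)} and has rate $g_1+g_2$.
\item Let the multifunctions $F_\alpha$ satisfy {\rm(F)} with a common
constant $K$ and have a common rate $g$. If $\bigcup_\alpha F_\alpha(0)$ is
bounded, then $x\mapsto\overline{\mathrm{co}}\bigcup_\alpha F_\alpha(x)$
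satisfies {\rm(F)} and has rate $g$.
\item Let $F(x)=\overline{\mathrm{co}}\,f(x,U)$, with $f(0,U)$ bounded.
Suppose that $f(\cdot,u)$ and $D_xf(\cdot,u)$ are Lipschitz, with constants
$K$ and $\ell$ independent of $u$. Then $F$ satisfies {\rm(F)} and has rate
$-3Kr-\ell r^2$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The operations in (1) and (2) correspond to sums and suprema of Hamiltonians,
which preserve Lipschitz bounds and convexity. In (3), each
$F_u(x)=\{f(x,u)\}$ satisfies the assumptions of Proposition~\ref{classical}
with $R=0$, $K_1=K$ and $c_0=\ell/2$, so (2) applies.
\end{proof}

\begin{Rem}\rm
The multifunction $F(x)=[0,1]\times[0,(x_2-1)^+]$ of \cite[Example~1]{CN} is
shown there to have no $C^1$ parameterization. Its Hamiltonian
$p_1^++(x_2-1)^+p_2^+$ is not differentiable in $p$ when $p_1=0$, so it does
not in fact satisfy (H2). It does satisfy (H1) and (H2$'$), and
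Proposition~\ref{classical} applies to it.
\end{Rem}

Finally, we recall that $T(\cdot)$ depends only on the positive part of $H$.
Set
\[
\widehat F(x)=\mathrm{co}(F(x)\cup\{0\})
=\{\alpha v\mid\alpha\in[0,1],\ v\in F(x)\}.
\]
This multifunction has Hamiltonian $H^+$, and it satisfies (F) if $F$ does.

\begin{Lemma}\label{hat}
Assume {\rm(F)}. The attainable sets associated with $\widehat F$ are
$\widehat\A(\Sc,t)=\{T\le t\}$. In particular, $F$ and $\widehat F$ have the
same minimum time function.
\end{Lemma}

\begin{proof}
Since $F(x)\cup\{0\}\subset\widehat F(x)$, we have
$\{T\le t\}\subset\widehat\A(\Sc,t)$. Conversely, let
$\dot y\in-\widehat F(y)$ on $[0,t]$, with $y(0)\in\Sc$. By measurable
selection, $\dot y=-\alpha v$ with $\alpha(s)\in[0,1]$ and $v(s)\in F(y(s))$.
Let $a(s)=\int_0^s\alpha$. Then $y=\tilde y\circ a$, where $\tilde y$ is a
Lipschitz solution of \eqref{Reversed} on $[0,a(t)]$. Hence
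$T(y(t))\le a(t)\le t$.
\end{proof}

\section{Main results}\label{main}

\subsection{Part I}
Let $\mathcal C=\{x\in\R^n\mid0<T(x)<\infty\}$. In this part we prove the
following theorem.

\begin{Theorem}\label{Main}
Assume {\rm(F)}, and let $\rho$ be an admissible radius function. Let $\Sc$ be
a nonempty closed set with the inner ball property of radius $\rho(0)\ge0$.
Let $x\in\mathcal C$ and $\tau=T(x)$. Then there is a unit vector $\bar p$
such that $\lambda:=H(x,\bar p)\ge0$ and
\begin{equation}\label{Estimate}
\langle\bar p,z-x\rangle+\lambda(\beta-\tau)\le
\frac{\big(|z-x|+L|\beta-\tau|\big)^2}{2\rho(\tau)}
\end{equation}
for all $z\in\R^n\setminus\Sc$ and all real $\beta\le T(z)$. Here
$L=L(|x|,\tau)$ is a function determined by $K$, $K_2$ and $\rho$. It is
continuous on $[0,\infty)\times(0,\infty)$, and on $[0,\infty)^2$ if
$\rho(0)>0$.
\end{Theorem}

The value of $L$ is given in \eqref{L}. By the Cauchy--Schwarz inequality and
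the bound $|(\bar p,\lambda)|\ge1$, estimate \eqref{Estimate} shows that
$(\bar p,\lambda)$ is a proximal normal to the hypograph of $T(\cdot)$ over
$\R^n\setminus\Sc$, realized by a ball of radius
\[
\rho_T(x)=\frac{\rho(T(x))}{1+L(|x|,T(x))^2}.
\]
This gives our first corollary.

\begin{Corollary}\label{Cor1}
Under the assumptions of Theorem~\ref{Main}, let $T(\cdot)$ be continuous in
an open set $\mathcal O\subset\mathcal C$. Then $\rho_T(\cdot)$ is continuous
in $\mathcal O$, and the hypograph of $T_{|\mathcal O}$ satisfies the
$\rho_T(\cdot)$-exterior sphere condition. Hence $T_{|\mathcal O}$ has
properties {\rm(1)} and {\rm(2)} of Proposition~\ref{known}.
\end{Corollary}

\begin{Corollary}\label{Cor2}
Let $F$ satisfy {\rm(F)} and have rate $R-ar-br^2$, with $R,a,b\ge0$. Let the
target have the inner ball property of radius $\rho_0\ge0$, and suppose that
$R+\rho_0>0$. Then Theorem~\ref{Main} and Corollary~\ref{Cor1} apply with the
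solution of
\begin{equation}\label{Riccati}
\rho'=R-a\rho-b\rho^2,\qquad\rho(0)=\rho_0.
\end{equation}
\end{Corollary}

Indeed, this solution satisfies $0<\rho(s)\le\rho_0+Rs$ for $s>0$, so it is
global and admissible. In view of Proposition~\ref{classical}, the cases $R=0$
and $\rho_0=0$ contain Theorems 4.1 and 4.9 of \cite{CN}, respectively.
Proposition~\ref{stable} adds smoothly parameterized systems, as well as sums
and convex hulls of dynamics of the two kinds.

The proof of Theorem~\ref{Main} rests on two lemmas, in which (F) and the
admissibility of $\rho$ are assumed. For $s\ge0$ and $c\in\R^n$, let
$\Phi(s,c)$ be the compact convex set defined by
\begin{equation}\label{Phi}
\max_{w\in\Phi(s,c)}\langle w,p\rangle=H(c-\rho(s)p,p)-\rho'(s)
\qquad\text{for }|p|=1.
\end{equation}
By (F2), $\Phi$ is continuous for the Hausdorff distance. Moreover,
\begin{equation}\label{growth}
|w|\le K_2(1+|c|+\rho(s))+|\rho'(s)|\qquad\forall w\in\Phi(s,c).
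\end{equation}
We call \emph{center arc} any solution of $\dot c(s)\in-\Phi(s,c(s))$.

\begin{Lemma}\label{balls}
Let $\bar c\in\R^n$, $B_0=\Bc(\bar c,\rho(0))$ and $t>0$.
\begin{enumerate}
\item If $c(\cdot)$ is a center arc on $[0,t]$ with $c(0)=\bar c$, then
$\Bc(c(t),\rho(t))\subset\A(B_0,t)$.
\item Let $y(\cdot)$ solve \eqref{Reversed} on $[0,t]$, with $y(0)\in B_0$.
Then there is a center arc with $c(0)=\bar c$ and $y(s)\in\Bc(c(s),\rho(s))$
for all $s\in[0,t]$. It can be chosen so that, for a.e.\ $s$, the vector
$-\dot c(s)$ maximizes $\langle\cdot,c(s)-y(s)\rangle$ on $\Phi(s,c(s))$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $c(\cdot)$ be any center arc and $y(\cdot)$ any solution of
\eqref{Reversed}, and consider the Lipschitz function $d=|c-y|-\rho$. Where
$d>0$, set $p=(c-y)/|c-y|$. Almost everywhere on this set,
\begin{equation}\label{d}
\dot d=\langle-\dot y,p\rangle-\big(\langle-\dot c,p\rangle+\rho'\big).
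\end{equation}
Since $(c-\rho p)-y=dp$, on the same set we have
\begin{equation}\label{dK}
|H(y,p)-H(c-\rho p,p)|\le Kd.
\end{equation}

(1) Let $z\in\Bc(c(t),\rho(t))$. By Lemma~\ref{aim}, there is a solution of
\eqref{Reversed} with $y(t)=z$ such that $-\dot y$ maximizes
$\langle\cdot,c-y\rangle$ on $F(y)$. By \eqref{Phi}, \eqref{d} and \eqref{dK},
\[
\dot d\ge H(y,p)-H(c-\rho p,p)\ge-Kd\qquad\text{a.e.\ on }\{d>0\}.
\]
So $e^{Ks}d^+(s)$ is nondecreasing. Since it vanishes at $s=t$, we get
$d(0)\le0$, that is, $y(0)\in B_0$.

(2) Lemma~\ref{aim} gives a center arc with $c(0)=\bar c$ and the stated
maximality property. In this case
\[
\dot d\le H(y,p)-H(c-\rho p,p)\le Kd\qquad\text{a.e.\ on }\{d>0\}.
\]
So $e^{-Ks}d^+(s)$ is nonincreasing. Since it vanishes at $s=0$, we get
$d\le0$ on $[0,t]$.
\end{proof}

Thus $\A(B_0,t)$ is exactly the union of the balls $\Bc(c(t),\rho(t))$ over
all center arcs starting at $\bar c$. Center arcs are only Lipschitz. The next
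lemma shows that, along an optimal trajectory, the motion of the ball in the
normal direction is nevertheless controlled to second order.

Given $x\in\mathcal C$ and $\tau=T(x)$, let $\delta=1$ if $\rho(0)>0$, and
$\delta=\min\{1,\tau/2\}$ otherwise. Set
\begin{gather*}
I=[\tau-\delta,\tau+\delta]\cap[0,\infty),\qquad
r=\min_I\rho>0,\qquad\mu=\max_I(\rho+|\rho'|),\\
M=(K_2+1)(1+|x|+2\mu)e^{K_2+1},\qquad N=KM+\frac{2M^2}r.
\end{gather*}

\begin{Lemma}\label{contact}
Under the assumptions of Theorem~\ref{Main}, there are a center arc $c(\cdot)$
on $[0,\tau+1]$ and a unit vector $\bar p$ with the following properties.
\begin{enumerate}
\item If $z\notin\Sc$ and $0\le s\le\min\{T(z),\tau+1\}$, then
$|z-c(s)|\ge\rho(s)$.
\item Set $\xi(s)=c(s)-\rho(s)\bar p$ and $\lambda=H(x,\bar p)$. Then, for all
$s\in I$,
\[
|\xi(s)-x|\le2M|s-\tau|,\qquad
|\langle\bar p,x-\xi(s)\rangle-\lambda(s-\tau)|\le N(s-\tau)^2.
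\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Reversing an optimal trajectory, we obtain a solution $y(\cdot)$ of
\eqref{Reversed} with $y(\tau)=x$ and $T(y(s))=s$ on $[0,\tau]$. In particular
$y(0)\in\partial\Sc$, so $y(0)\in\Bc(\bar c,\rho(0))\subset\Sc$ for some
$\bar c$. Let $c(\cdot)$ be the center arc on $[0,\tau]$ given by
Lemma~\ref{balls}(2), and set
\[
p(s)=\frac{c(s)-y(s)}{\rho(s)}\quad(0<s\le\tau),\qquad\bar p=p(\tau).
\]
Using Lemma~\ref{aim}, extend $c(\cdot)$ to a center arc on $[0,\tau+1]$ such
that $-\dot c(s)$ maximizes $\langle\cdot,\bar p\rangle$ on $\Phi(s,c(s))$ for
a.e.\ $s>\tau$.

Property (1) is clear for $s=0$. Suppose that $s>0$ and $|z-c(s)|<\rho(s)$. By
continuity, $z\in B(c(s'),\rho(s'))$ for some $s'\in(0,s)$. Then
Lemma~\ref{balls}(1) gives $T(z)\le s'<s$. This proves (1).

Taking $z=y(s)$ in (1), we see that $|p(s)|=1$ on $(0,\tau]$. Hence
\eqref{Phi} and the maximality properties of $c(\cdot)$ yield
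\begin{align}
\langle-\dot c(s),p(s)\rangle+\rho'(s)&=H(y(s),p(s))
&&\text{for a.e.\ }s\in(0,\tau),\label{before}\\
\langle-\dot c(s),\bar p\rangle+\rho'(s)&=H(\xi(s),\bar p)
&&\text{for a.e.\ }s\in(\tau,\tau+1).\label{after}
\end{align}

Next, we bound the velocities on $I$. By \eqref{growth} we have
$|\dot c|\le(K_2+1)(1+|c|+\mu)$, and also $|c(\tau)|\le|x|+\mu$. Gronwall's
inequality gives $(K_2+1)(1+|c|+\mu)\le M$ on $I$. Therefore $|\dot c|\le M$
and $|\rho'|\le M$ on $I$, and $|v|\le M$ whenever $v\in F(z)$ with
$z\in\Bc(c(s),\rho(s))$, $s\in I$. In particular, $|\dot y|\le M$ on
$I\cap[0,\tau]$, and $H(x,\cdot)$ is Lipschitz with constant $M$. Since
$\xi(\tau)=x$ and $|\dot\xi|\le2M$, the first inequality in (2) follows.

On $I\cap(0,\tau]$ the arc $p(\cdot)$ is Lipschitz, and
$\rho\dot p=\dot c-\dot y-\rho'p$. As $\dot p$ is orthogonal to $p$, this
gives $|\dot p|\le2M/r$. Now
$\langle-\dot\xi,\bar p\rangle=\langle-\dot c,\bar p\rangle+\rho'$. For
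a.e.\ $s\in I$ with $s<\tau$, identity \eqref{before} gives
\begin{align*}
|\langle-\dot\xi(s),\bar p\rangle-\lambda|
&=|\langle-\dot c(s),\bar p-p(s)\rangle+H(y(s),p(s))-H(x,\bar p)|\\
&\le2M|\bar p-p(s)|+K|y(s)-x|\\
&\le\Big(\frac{4M^2}r+KM\Big)(\tau-s).
\end{align*}
For a.e.\ $s\in I$ with $s>\tau$, identity \eqref{after} gives
\[
|\langle-\dot\xi(s),\bar p\rangle-\lambda|
=|H(\xi(s),\bar p)-H(x,\bar p)|\le2KM(s-\tau).
\]
Both bounds are at most $2N|s-\tau|$. Integrating from $\tau$ to $s$, we
obtain the second inequality in (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
We keep the notation of Lemma~\ref{contact} and define
\begin{equation}\label{L}
L=3M+\sqrt{2\rho(\tau)N}+\frac{2\rho(\tau)}\delta.
\end{equation}
This function of $(|x|,\tau)$ has the required continuity properties, because
$\delta$, $r$ and $\mu$ are continuous and positive in $\tau$ on the
corresponding ranges. Let $z\notin\Sc$ and $\beta\le T(z)$, and set
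$h=\beta-\tau$.

\emph{First case: $\beta\in I$.} Let $w=z-\xi(\beta)$. Lemma~\ref{contact}(1)
states that $|w-\rho(\beta)\bar p|\ge\rho(\beta)$, that is,
$2\rho(\beta)\langle\bar p,w\rangle\le|w|^2$. Since
$|\rho(\tau)-\rho(\beta)|\le M|h|$ and $|w|\le|z-x|+2M|h|$, we get
\[
2\rho(\tau)\langle\bar p,w\rangle\le|w|^2+2M|h||w|\le(|z-x|+3M|h|)^2.
\]
By Lemma~\ref{contact}(2),
$\langle\bar p,w\rangle\ge\langle\bar p,z-x\rangle+\lambda h-Nh^2$. Therefore
\begin{align*}
2\rho(\tau)\big(\langle\bar p,z-x\rangle+\lambda h\big)
&\le(|z-x|+3M|h|)^2+2\rho(\tau)Nh^2\\
&\le(|z-x|+L|h|)^2,
\end{align*}
which is \eqref{Estimate}. Taking $z=x$, dividing by $h<0$ and letting
$\beta\uparrow\tau$, we also find that $\lambda\ge0$.

\emph{Second case: $|h|>\delta$.} Since $L\delta\ge2\rho(\tau)$ and
$|\lambda|\le M\le L$,
\[
(|z-x|+L|h|)^2\ge L\delta\,(|z-x|+L|h|)
\ge2\rho(\tau)\big(\langle\bar p,z-x\rangle+\lambda h\big).
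\]

\emph{Third case: $|h|\le\delta$ and $\beta<0$.} Then $0\in I$, so
\eqref{Estimate} holds with $0$ in place of $\beta$. Passing from $0$ to
$\beta$ does not increase the left-hand side, because $\lambda\ge0$, and does
not decrease the right-hand side.
\end{proof}

We end this part with two examples. In the first, Theorem~\ref{Main} gives
semiconcavity for every closed target, although none of the classical
hypotheses on $H$ holds.

\medskip
\noindent\textbf{Example 1.} For $x\in\R^2$ and
$p=|p|(\cos\theta,\sin\theta)$, let
\[
H(x,p)=|p|\Big(9+2|\sin\theta|^{3/2}-(\sin^2x_1+\sin^2\theta)^{3/4}\Big).
\]
We claim that $H_r(c,\cdot)-|\cdot|$ is convex for all $c\in\R^2$ and
$r\in[0,1]$. On the unit circle, $H_r(c,\cdot)$ equals
\[
\varphi(\theta)=9+2|\sin\theta|^{3/2}-|\gamma(\theta)|^{3/2},\qquad
\gamma(\theta)=\big(\sin(c_1-r\cos\theta),\,\sin\theta\big).
\]
The function $\varphi$ is $C^1$, and it is smooth where $\sin\theta\ne0$. One
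checks that $|\sin\theta|\le|\gamma|\le\sqrt2$, $|\gamma'|\le1$ and
$|\gamma''|\le\sqrt2$. The Hessian of $|\cdot|^{3/2}$ at $\gamma\ne0$ has
largest eigenvalue $\frac32|\gamma|^{-1/2}$. Thus, where $\sin\theta\ne0$,
\[
(|\gamma|^{3/2})''\le\tfrac32|\gamma|^{-1/2}|\gamma'|^2
+\tfrac32|\gamma|^{1/2}|\gamma''|\le\tfrac32|\sin\theta|^{-1/2}+3,
\]
while
\[
(2|\sin\theta|^{3/2})''+2|\sin\theta|^{3/2}
=\tfrac32|\sin\theta|^{-1/2}-\tfrac52|\sin\theta|^{3/2}.
\]
Hence $\varphi''+\varphi\ge9-\frac52-3-2>1$ at these points. As $\varphi$ is
$C^1$, we have $(\varphi-1)''+(\varphi-1)\ge0$ in the sense of distributions.
This is the classical criterion for the positively homogeneous extension of
$\varphi-1$ to be convex, and the claim follows.

The case $r=0$ shows that $H$ is the Hamiltonian of a multifunction $F$, which
satisfies (F) with $K=2$. By the claim, $\rho(s)=s/(1+s)$ is admissible. Since
$H(x,p)\ge7|p|$, the minimum time function is finite and Lipschitz. By
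Corollary~\ref{Cor1}, it is locally semiconcave in $\R^2\setminus\Sc$ for
\emph{every} nonempty closed target $\Sc$.

On the other hand, $H(x,(1,0))=9-|\sin x_1|^{3/2}$ is not semiconvex. So (H1)
fails, and $F$ has no parameterization as in Proposition~\ref{stable}(3).
Moreover, for $x=(\theta,0)$, $y=0$, $p=(\cos\theta,\sin\theta)$ and
$q=(1,0)$, the left-hand side of (H2$'$) equals
$(2-2^{3/4})|\sin\theta|^{3/2}$. This is not $O(\theta^2)$ as $\theta\to0$, so
(H2$'$) and (H2) fail as well.

\medskip
\noindent\textbf{Example 2.} We construct a planar system that satisfies (F)
and (H1), with a half-plane as target, for which $T(\cdot)$ is Lipschitz but
its hypograph satisfies no exterior sphere condition. Write $m=\tanh x_1$, and
set
\[
\Sc=\{x_1\le0\},\qquad Q=[-1,1]^2,\qquad D=\{x_1>0,\ 4|x_2|<m\}.
\]
On $D$, define $\eta=4x_2/m\in(-1,1)$ and
$V(x)=\big(1+m^2(1-\eta^2),\,-\eta\big)$. Let
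\[
-F(x)=\begin{cases}\mathrm{co}(Q\cup\{V(x)\})&\text{if }x\in D,\\
Q&\text{if }x\notin D.\end{cases}
\]

We first check (F) and (H1). For a unit vector $q$ we have
$H(x,-q)=|q_1|+|q_2|+\psi(x)$, where
$\psi=(\langle V,q\rangle-|q_1|-|q_2|)^+$ in $D$ and $\psi=0$ elsewhere. In
$D$,
\[
\langle V,q\rangle-|q_1|-|q_2|\le m^2(1-\eta^2)-(1-|\eta|)|q_2|.
\]
This inequality has two consequences. First, $\psi\le m^2-16x_2^2$ in $D$, so
$\psi$ is continuous on $\R^2$. Second, $|q_2|\le2m^2$ on the open set
$\{\psi>0\}$. Now, the first and second derivatives of $V_1=1+m^2-16x_2^2$ are
bounded in $D$, and those of $\eta$ are bounded by a constant times $m^{-2}$.
Hence the gradient and the Hessian of $\psi$ are bounded on $\{\psi>0\}$ by a
constant $C$ independent of $q$.

Let $\varepsilon>0$. Near any point, $\max\{\psi,\varepsilon\}$ is either
constant or the maximum of a constant and a smooth function with these bounds.
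So it is $C$-Lipschitz on $\R^2$, and it becomes convex after adding
$\frac C2|x|^2$. Letting $\varepsilon\to0$, we obtain (F2) and (H1). Since
every $F(x)$ contains the unit disk, $T(\cdot)$ is finite and $1$-Lipschitz.

Next, we bound $T(\cdot)$ from below. Let $u=0$ on $\Sc$, and
\[
u(x)=\int_0^{x_1}\frac{ds}{1+\tanh^2s}
+\frac{m^2}4\min\Big\{|x_2|,\frac m4\Big\}\qquad\text{for }x_1>0.
\]
The function $u$ is Lipschitz, and we claim that
\begin{equation}\label{sub}
\langle\nabla u(x),v\rangle\le1\qquad
\text{for a.e.\ }x\text{ and all }v\in-F(x).
\end{equation}
For $x_1>0$ we have $0<m'\le1$ and $(1+m^2)^{-1}\le1-m^2/2$. Where $x_1>0$ and
$4|x_2|>m$, the gradient $\nabla u=\big((1+m^2)^{-1}+\frac3{16}m^2m',\,0\big)$
satisfies \eqref{sub}. In $D\setminus\{x_2=0\}$,
\[
\nabla u=\Big(\frac1{1+m^2}+\frac{mm'|x_2|}2,\
\frac{m^2}4\,\mathrm{sgn}\,x_2\Big).
\]
Thus $|\partial_1u|+|\partial_2u|\le1-\frac{m^2}2+\frac{m^2}8+\frac{m^2}4\le1$,
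which settles the case $v\in Q$. Since $0<V_1\le1+m^2\le2$, we also have
\[
\langle\nabla u,V\rangle\le1+m|x_2|-\frac{m^2}4|\eta|=1.
\]
This proves \eqref{sub}.

By (F2), the mollifications $u_\varepsilon$ of $u$ satisfy \eqref{sub} at
every point, with $1+O(\varepsilon)$ in place of $1$. Hence
$u(y(t))-u(y(0))\le t$ along every solution of \eqref{Reversed}, and so
$T\ge u$. Following the $x_1$-axis from the origin with velocity
$V=(1+m^2,0)$, we see that $T(x_1,0)\le u(x_1,0)$. Consequently,
\begin{equation}\label{kink}
T(x_1,x_2)\ge T(x_1,0)+\frac{m^2}4|x_2|\qquad\text{in }D.
\end{equation}

Finally, let $x=(x_1,0)$ with $x_1>0$, and let $(p,\lambda)$ be a proximal
normal to the hypograph at $(x,T(x))$. Testing with the points
$(x+z,T(x)-|z|)$ as $z\to0$ gives $|p|\le\lambda$. By \eqref{kink}, we may
also test with the two points $\big((x_1,\pm b),T(x)+m^2b/4\big)$. Adding the
two inequalities and letting $b\downarrow0$ gives $\lambda\le0$. Hence
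$(p,\lambda)=0$, and the exterior sphere condition fails at every point of the
positive $x_1$-axis.

\subsection{Part II}
We now turn to the necessity of our hypothesis, beginning with attainable
sets.

\begin{Theorem}\label{ATT}
Assume {\rm(F)}, and let $\rho$ be a radius function. The following properties
are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ is admissible for $F$.
\item[(ii)] For all $s\ge0$ and $t>0$, if a closed set $\Sc$ has the inner
ball property of radius $\rho(s)$, then $\A(\Sc,t)$ has the inner ball
property of radius $\rho(s+t)$.
\item[(iii)] Property {\rm(ii)} holds whenever $\Sc$ is a closed ball of
radius $\rho(s)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). After a time shift, we may take $s=0$. Let
$x\in\partial\A(\Sc,t)$. Then $x=y(t)$ for a solution of \eqref{Reversed} with
$y(0)\in\Sc$, and $y(0)\in\partial\Sc$ by Filippov's theorem. So $y(0)$ lies
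in a closed ball $B_0\subset\Sc$ of radius $\rho(0)$. The two parts of
Lemma~\ref{balls} give a center arc such that
$x\in\Bc(c(t),\rho(t))\subset\A(\Sc,t)$.

The implication (ii)$\Rightarrow$(iii) is obvious.

(iii)$\Rightarrow$(i). Fix $c\in\R^n$ and $s\ge0$, and set $r=\rho(s)$ and
$\Sc=\Bc(c,r)$. For $0<t\le1$, consider the compact set $Q_t=c-\A(\Sc,t)$ and
its support function $\sigma_t$. We claim that, for every unit vector $p$,
\begin{equation}\label{expansion}
\sigma_t(p)=r+tH_r(c,p)+O(t^2)\qquad\text{as }t\downarrow0.
\end{equation}
Let $M_0$ bound the speed, on $[0,1]$, of all solutions of \eqref{Reversed}
starting in $\Sc$. Take such a solution, and write $y(0)=c-rq$ with $|q|\le1$.
Since $\langle q,p\rangle\le1-\frac12|q-p|^2$,
\begin{align*}
\langle c-y(t),p\rangle
&\le r\langle q,p\rangle+\int_0^tH(y(t'),p)\,dt'\\
&\le r-\frac r2|q-p|^2+tH_r(c,p)+tKr|q-p|+\frac{KM_0}2t^2\\
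&\le r+tH_r(c,p)+\frac{rK^2+KM_0}2t^2.
\end{align*}
On the other hand, Lemma~\ref{aim} gives a solution with $y(0)=c-rp$ and
$\langle-\dot y,p\rangle=H(y,p)$ a.e. For this solution,
\[
\langle c-y(t),p\rangle\ge r+tH_r(c,p)-\frac{KM_0}2t^2.
\]
This proves \eqref{expansion}.

Now let $q$ be a unit vector. A maximizer of $\langle\cdot,q\rangle$ on $Q_t$
belongs to $\partial Q_t$. By (iii), it lies in a ball
$\Bc(w,\rho(s+t))\subset Q_t$. Hence
$\sigma_t(p)-\rho(s+t)\ge\langle w,p\rangle$ for all unit vectors $p$, with
equality for $p=q$. By \eqref{support}, the function
\[
p\longmapsto\frac{\sigma_t(p)-\rho(s+t)|p|}t
\]
is convex. By \eqref{expansion}, it converges pointwise to
$H_r(c,p)-\rho'(s)|p|$ as $t\downarrow0$. This limit is therefore convex,
which is (i).
\end{proof}

\begin{Rem}\rm
Under the assumptions of Proposition~\ref{classical} with $R>0$, let $\rho$
solve \eqref{Riccati} with $a=K+2K_1$, $b=2c_0$ and $\rho_0=0$. Then $\rho$ is
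increasing, and $\A(\Sc,t)$ has the inner ball property of radius $\rho(t)$
for every closed set $\Sc$ and every $t>0$. The corresponding result
\cite[Theorem~4.7]{CN}, stated for the union of the attainable sets up to time
$t$, requires (H2) and the restriction $e^{-3Kt}>2c_0Rt^2$.
\end{Rem}

Our last result is a converse to Theorem~\ref{Main}. Since $T(\cdot)$ depends
only on $H^+$, it is stated for $\widehat F$. A nonincreasing radius function
which is admissible for $F$ is also admissible for $\widehat F$, because
\[
H_{\rho}(c,p)^+-\rho'|p|=\max\{H_\rho(c,p)-\rho'|p|,\ -\rho'|p|\}.
\]

\begin{Theorem}\label{Converse}
Assume {\rm(F)}, and let $\rho$ be a nonincreasing radius function. The
following properties are equivalent.
\begin{enumerate}
\item[(i)] The map $p\mapsto H_{\rho(s)}(c,p)^+-\rho'(s)|p|$ is convex for all
$s\ge0$ and $c\in\R^n$.
\item[(ii)] For every $s\ge0$, every target with the inner ball property of
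radius $\rho(s)$, and every $x\in\mathcal C$, there are a unit vector $\bar p$
and numbers $\lambda,L\ge0$ such that, with $\tau=T(x)$,
\[
\langle\bar p,z-x\rangle+\lambda(\beta-\tau)\le
\frac{(|z-x|+L|\beta-\tau|)^2}{2\rho(s+\tau)}
\qquad\forall z\notin\Sc,\ \forall\beta\le T(z).
\]
\item[(iii)] For every $s\ge0$, every target with the inner ball property of
radius $\rho(s)$, and every $t>0$, the set $\{T\le t\}$ has the inner ball
property of radius $\rho(s+t)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Property (i) says that $\rho$ is admissible for $\widehat F$. By
Lemma~\ref{hat}, the equivalence of (i) and (iii) is Theorem~\ref{ATT} for
$\widehat F$. By the same lemma, (i) implies (ii): it suffices to apply
Theorem~\ref{Main} to $\widehat F$ and $\rho(s+\cdot)$.

Assume (ii), and let $x$ be a boundary point of the closed set $\{T\le t\}$.
Set $\tau=T(x)\le t$ and $r=\rho(s+\tau)$. If $\tau=0$, then
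$x\in\partial\Sc$, so $x$ lies in a closed ball of radius $r$ contained in
$\Sc$. If $\tau>0$, the choice $\beta=\tau$ in (ii) gives
\[
\langle\bar p,z-x\rangle\le\frac{|z-x|^2}{2r}\qquad
\text{whenever }T(z)\ge\tau.
\]
Thus $B(x+r\bar p,r)\subset\{T<\tau\}$, and so
$x\in\Bc(x+r\bar p,r)\subset\{T\le t\}$. In both cases $r\ge\rho(s+t)$. Since
a closed ball of radius $r$ is a union of closed balls of any smaller radius,
(iii) follows.
\end{proof}

The choice $\rho(s)=r_0e^{-Cs}$ gives a particularly simple statement.

\begin{Corollary}
Assume {\rm(F)}, and let $C\ge0$ and $r_0>0$. The following properties are
equivalent.
\begin{enumerate}
\item[(i)] The map $p\mapsto H_r(c,p)^++Cr|p|$ is convex for all $c\in\R^n$
and $0<r\le r_0$.
\item[(ii)] For every $r\in(0,r_0]$, every target with the inner ball property
of radius $r$, and every $t>0$, the set $\{T\le t\}$ has the inner ball
property of radius $re^{-Ct}$.
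\end{enumerate}
When they hold, for every such target the hypograph of $T(\cdot)$ satisfies an
exterior sphere condition on each open subset of $\mathcal C$ where $T(\cdot)$
is continuous.
\end{Corollary}

\end{document}
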